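# IMPORTANCE SAMPLING ON FINITELY MANY DATES FOR THE BLACK–SCHOLES AMERICAN PUT: EXPONENTIAL CONVERGENCE AND A CRITICAL TIME FOR ZERO VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the continuously exercisable American put on one Black–Scholes asset, with interest rate $r>0$, volatility $\sigma$ and no dividends. We ask how well its optimal exercise rule can be simulated when the likelihood ratio depends on only $N$ dates. For all parameters and maturities, there are such measures whose variance and multiplicative duality gap are $O(e^{-cN})$. There is also a finite critical time, possibly zero. If the simulation ends more than this time before expiry, with the unexercised option valued at its true price, one date gives zero variance. If it ends less than this time before expiry, the variance is at least $e^{-CN}$. Beyond a second finite critical time, a single European claim dominates the put and equals it on the continuation region. Both critical times are asymptotic to $4\sigma^{-2}\log(\sigma^2/r)$ as $r/\sigma^2\to0$. These are existence results: the measures are built from the exact price.

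## 1 INTRODUCTION

An American option can be simulated with zero variance if paths are weighted by the option's own value. Bolia, Glasserman and Juneja (2004) prove this for finitely many exercise dates, and show that the same measure closes the multiplicative duality gap of Jamshidian (2003). They approximate it by biasing each transition with a nonnegative combination of basis functions. Their error bound grows with the number of dates, as does the duality gap in their experiments on the Black–Scholes put. This raises a question about the method itself. If exercise is possible at every instant, but the sampler acts on only $N$ dates, how small can the variance and the gap be?

For $N=1$ the density process is the normalized price of a European claim. Jourdain and Martini (2001, 2002) study European claims that dominate an American option and match it on the continuation region. They show that a natural family of candidates fails for the put. Christensen (2014) computes the cheapest dominating claim and observes very small gaps. Christensen, Kallsen and Lenga (2022) give a sufficient condition for an exact representation, with numerical evidence that the put satisfies it. We know of no earlier proof of such a representation for the finite-maturity put on any range of times.

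In this paper we show, for the put without dividends, that variance and gap can be made exponentially small in $N$. We prove that an exact European representation always holds sufficiently far from expiry. Inside a critical distance from expiry, the exponential rate cannot be improved. We determine the leading order of that distance for small $r/\sigma^2$.

The main idea is to bias with the analytic continuation of the price across the exercise boundary. We control this continuation by solving the boundary's integral equation at complex times. That equation is due to Chen and Chadam (2007). Analyticity of Stefan boundaries goes back to Friedman (1976), and contour formulas for the sideways heat equation to Hill (1967). We prove the versions that we need.

Section 2 gives the framework and the theorems. Section 3 constructs the measures, and Section 4 proves the lower bounds.

## 2 MATHEMATICAL FRAMEWORK

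Let $dS=rS\,dt+\sigma S\,dB$ with $r,\sigma>0$. Let $K$ be the strike and $\kappa=1/2+r/\sigma^2$. We measure money in units of $K$ and time in units of $(\kappa\sigma)^{-2}$. Then $X=\kappa\log(K/S)$ is a Brownian motion with drift $m=1/\kappa-1\in(-1,1)$, and the interest rate is $\rho=(1-m^2)/2$. The exercise value is $g=\max(g_0,0)$, where $g_0(x)=1-e^{-(1+m)x}$.

Put $\mathcal L=\frac12\partial_x^2+m\partial_x-\rho$, so that $\mathcal Lg_0=-\rho$. Define
$$\Gamma(t,x)=\frac{e^{-x^2/2t-mx-t/2}}{\sqrt{2\pi t}},\qquad G(t,x)=\frac xt\,\Gamma(t,x).$$
The European price of a payoff $\phi$ is $P_t\phi(x)=\int\Gamma(t,x-y)\phi(y)\,dy$.

Let $v(t,x)$ be the put price with time $t$ remaining. We use the following standard facts (Peskir and Shiryaev 2006, Section 25). The continuation region is $\{x<b(t)\}$, and $v_t=\mathcal Lv$ there. On the boundary, $v=g$ and $v_x=g'$. The function $b$ increases from $0$ to
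$$\ell=\frac1{1+m}\log\frac2{1-m}\ge\frac12,$$
and
$$v(t,x)=P_tg(x)+\rho\int_0^t\!\int_{b(s)}^\infty\Gamma(t-s,x-y)\,dy\,ds.\tag{1}$$
By Chen and Chadam (2007) and Chen et al. (2008), $b$ is smooth and concave on $(0,\infty)$, and as $t\downarrow0$,
$$b(t)^2/t=\Lambda(t)+o(1),\qquad \Lambda(t)=-\log\big(2\pi(1-m)^2t\big).\tag{2}$$

Write $q=b'$. Differentiating (1) gives
$$v_t=\tfrac{1+m}2\,\Gamma(t,x)-\rho\int_0^t\Gamma(t-s,x-b(s))\,q(s)\,ds,$$
which vanishes for $x>b(t)$. Apply $-(\partial_x+m)$ and let $x\downarrow b(t)$. The jump relation for heat potentials yields
$$q(t)=\frac{G(t,b(t))}{1-m}-\int_0^tG\big(t-s,b(t)-b(s)\big)\,q(s)\,ds.\tag{3}$$

### 2.1 Importance Sampling on Finitely Many Dates

Fix a maturity $T$ and a starting point $x_0<b(T)$. We simulate up to time $H=T-\theta$, where $0\le\theta<T$. The reward is $Y_u=e^{-\rho u}g(X_u)$ for $u<H$, and $Y_H=e^{-\rho H}v(\theta,X_H)$. The case $\theta=0$ is the put over its whole life. The optimal rule and the price are
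$$\tau=H\wedge\inf\{u:X_u\ge b(T-u)\},\qquad J=v(T,x_0)=EY_\tau.$$

An *$N$-date sampler* is a probability measure $\tilde P$ whose density $D=d\tilde P/dP$ is a function of $X$ at $N$ deterministic dates in $[0,H]$. Between these dates the path is a Brownian bridge. Put $D_u=E[D\mid\mathcal F_u]$, and require $D_\tau>0$ on $\{Y_\tau>0\}$. The sampler's *variance* is that of the unbiased estimator $Y_\tau/D_\tau$ under $\tilde P$. Its *dual estimator* is $\sup_{u\le H}Y_u/D_u$, whose mean is at least $J$.

**Theorem 1** *For each $m\in(-1,1)$ there are numbers $0\le\theta_1\le\theta_2<\infty$ with the following properties. The constants $c,C>0$ may depend on $m,T,\theta,x_0$.*

*(a) For every $\theta\ge0$ and all large $N$, there is a sampler on $N$ equally spaced dates whose variance is at most $Ce^{-cN}$ and whose dual estimator is at most $J+Ce^{-cN}$ almost surely.*

*(b) If $\theta<\theta_1$, every $N$-date sampler, $N\ge1$, has variance at least $e^{-CN}$.*

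*(c) If $\theta>\theta_1$, there is a payoff $\phi\ge0$ such that $P_{t-\theta}\phi=v(t,\cdot)$ on the continuation region for all $t\ge\theta$. The one-date sampler $D=e^{-\rho H}\phi(X_H)/J$ has zero variance.*

*(d) If $\theta>\theta_2$, this payoff also satisfies $P_{t-\theta}\phi\ge v(t,\cdot)$ on $\mathbb R$ for all $t\ge\theta$, and the dual estimator equals $J$ almost surely. If $\theta<\theta_2$, no nonnegative payoff both matches and dominates in this way.*

**Theorem 2** *There is an absolute constant $C$ such that $\theta_2\le2\ell+\log(2\ell)+C$ for all $m$. As $m\uparrow1$, both $\theta_1/\ell$ and $\theta_2/\ell$ tend to $2$. In the original units, both critical times are $(4+o(1))\,\sigma^{-2}\log(\sigma^2/r)$ as $r/\sigma^2\to0$.*

As functions of $S$, the kernels $\Gamma(t-\theta,\cdot-y)$ are multiples of $\exp(\alpha_1\log^2S+\alpha_2\log S)$. These are the basis functions of Bolia, Glasserman and Juneja (2004). Part (c) says that a continuous nonnegative mixture of them is exact on the continuation region.

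### 2.2 The Continued Price

We use two elementary principles repeatedly.

**(F)** A holomorphic map from a ball of radius $\epsilon$ in a complex Banach space into the concentric closed ball of radius $\epsilon/4$ has exactly one fixed point. Indeed, Cauchy's estimate makes it a contraction of the smaller ball.

**(U)** Suppose $U_t=\mathcal LU$ on one side of a smooth curve $x=\beta(t)$, and $U,U_x$ vanish continuously on the curve. Then $U=0$. Indeed, the extension by zero is a distributional solution, and is therefore analytic in $x$.

**Proposition 1** *Let $|m|\le1$, and let $\beta$ be holomorphic with $|\beta'|\le M$ on a disc of radius $R\le1$. There is a unique holomorphic $W$ on the product of this disc and $\mathbb C$ such that*
$$W_t=\mathcal LW-1,\qquad W=W_x=0\ \text{ on }x=\beta(t).\tag{4}$$
*On the concentric disc of radius $R/2$, $|W(t,\beta(t)+y)|\le Ce^{C|y|^2}$, where $C$ depends only on $R$ and $M$.*

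**Proof** Write $W(t,\beta(t)+y)=\sum c_n(t)y^n/n!$. Then (4) says that $c_0=c_1=0$, $c_2=2$, and
$$c_{n+2}=2c_n'-2(m+\beta')c_{n+1}+2\rho c_n\qquad(n\ge1).$$
Let $d$ be the distance from $t$ to the boundary of the disc. Induction, using Cauchy's estimate with radius $d/(n+1)$, gives $|c_n|\le(2M+5)^n(n/d)^{n/2}$. Summing the series proves the claim. □

To continue $b$ from a point $t_0>0$, let $\Omega\subset\{\operatorname{Re}t>t_0\}$ be open, with $(t_0,t]\subset\Omega$ whenever $t\in\Omega$. Given a bounded holomorphic $p$ on $\Omega$, extend it by $q$ on $(0,t_0]$. Put $b_p(t)=\int_0^tp$, integrating along $[0,t_0]\cup[t_0,t]$. Let $\mathcal Tp$ be the right side of (3) along this path, with $b_p,p$ in place of $b,q$. On the balls used below, $\mathcal Tp$ is holomorphic in both $t$ and $p$.

**Proposition 2** *The boundary $b$ is real analytic on $(0,\infty)$.*

**Proof** Let $\Omega$ be the half-disc of radius $\delta$ about $t_0$, and let $\|p-q(t_0)\|_\infty<1$. By concavity, $|b_p(t)-b_p(s)|\le C|t-s|$ along the path, so the kernel in (3) is $O(|t-s|^{-1/2})$. Hence $\mathcal Tp\to q(t_0)$ as $\delta\to0$, uniformly in $p$, in $t$, and for $t_0$ in compact sets.

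By (F) there is a holomorphic fixed point. Applying (F) to bounded continuous functions on $(t_0,t_0+\delta)$ shows that it equals $q$ there. Since $\delta$ is locally uniform in $t_0$, these intervals cover $(0,\infty)$. □

From now on, $W$ is the solution of (4) with $\beta=b$, and
$$V=g_0+\rho W.$$
The function $V$ is real analytic and solves $V_t=\mathcal LV$ on all of $(0,\infty)\times\mathbb R$. By (U), it equals $v$ for $x\le b(t)$. Define
$$\theta_1=\inf\{t>0:V(t,\cdot)\ge0\},\qquad\theta_2=\inf\{t>0:V(s,\cdot)\ge g\text{ for all }s\ge t\}.$$

**Proposition 3** *If $\theta>0$ and $\phi=V(\theta,\cdot)\ge0$, then $V(t,\cdot)=P_{t-\theta}\phi$ for all $t>\theta$. This formula extends $V$ holomorphically to $\{\operatorname{Re}t>\theta\}\times\mathbb C$.*

**Proof** For small $t-\theta$, the identity follows from the Gaussian bound in Proposition 1 and Tychonoff's uniqueness theorem. For fixed $x$, the function $\sqrt s\,e^{s/2}P_s\phi(x)$ is the Laplace transform, in the variable $1/s$, of a positive measure. By Landau's theorem, a finite abscissa of convergence of such a transform is a singular point (Widder 1941, Chapter II). Since $V(\theta+s,x)$ is analytic at every $s>0$, the abscissa is not positive. Thus $\phi$ is integrable against every Gaussian, and both claims follow. □

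**Proof of Theorem 1(c) and (d)** For $\theta>\theta_1$, Proposition 3 shows that $\phi=V(\theta,\cdot)$ is nonnegative and that $JD_u=e^{-\rho u}V(T-u,X_u)$. At $u=\tau$ this equals $Y_\tau$. If $\theta>\theta_2$, then $V\ge v$ for $t\ge\theta$, so $JD_u\ge Y_u$ for all $u$.

Conversely, the price of any nonnegative matching payoff is analytic in $x$ for $t>\theta$, so it equals $V$. If it also dominates, then $\theta\ge\theta_2$. Finiteness of $\theta_2$ is proved in Proposition 5. □

## 3 PROPOSED METHODOLOGY

### 3.1 Exact Representation Far from Expiry

Constants in this subsection do not depend on $m$. The first term in (3) can be written as
$$\frac{G(t,\ell+y)}{1-m}=Z(t)\Big(1+\frac y\ell\Big)e^{-(m+\ell/t)y-y^2/2t},\qquad Z(t)=\frac{\ell\,e^{-(t-\ell)^2/2t}}{2\sqrt{2\pi}\,t^{3/2}}.\tag{5}$$
For real $t\ge\ell$ and $y=b(t)-\ell$, equation (3) gives $0\le q\le Ze^{-2y}$. Hence $1-e^{2y}\le2\int_t^\infty Z$.

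Fix $a>1$. For $t\ge a\ell$, we have $Z'/Z\le-c_a$ and $Z(t)\le Ce^{-c_at}$ for some $c_a>0$. So there are constants $C_a,t_a$ such that
$$q(t)+\ell-b(t)\le C_aZ(t)\qquad\text{for }t\ge\max(a\ell,t_a).\tag{6}$$
Define
$$\chi(t_0)=\ell-b(t_0)+\int_0^{t_0}u^{-1/2}e^{-u/4}q(t_0-u)\,du.$$
Split the integral at a small fixed fraction of $t_0$, and use (6) and $\int q=\ell$. This shows that
$$\chi(t_0)\to0\quad\text{as }t_0\to\infty,\text{ uniformly subject to }t_0\ge a\ell.\tag{7}$$
Finally, let $\|p\|_t=\sup_{(t_0,t]}|p|+\int_{t_0}^t|p|\,|ds|$.

**Proposition 4** *There are absolute constants $\epsilon_0,C>0$ with the following property. If $t_0\ge\ell$ and $Z(t_0)+\chi(t_0)<\epsilon_0$, then $b$ continues holomorphically to the connected open set*
$$\Omega=\{t:\operatorname{Re}t>t_0,\ \|Z\|_t<\epsilon_0\},$$
*and there $|b(t)-\ell|+\|b'\|_t\le C(\|Z\|_t+\chi(t_0))$.*

**Proof** Use the norm $\sup_{t\in\Omega}\|p\|_t$, and suppose it is at most $1$. By (5), the first term of $\mathcal Tp$ is at most $C|Z(t)|$ in modulus.

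For $s\in[t_0,t]$, we have $|b_p(t)-b_p(s)|\le\|p\|_t\min(1,|t-s|)$. The kernel is therefore bounded by
$$C\|p\|_t\min(|t-s|^{-1/2},|t-s|^{-3/2}).\tag{8}$$
By Young's inequality, this part of the integral has norm at most $C\|p\|_t^2$.

For $s=t_0-u<t_0$, write $b_p(t)-b(s)=d+h$, where $d=b(t_0)-b(s)$. Concavity and $t_0\ge\ell$ give $0\le d\le u$, and $|h|\le\min(1,|t-t_0|)$. Since $\operatorname{Re}(d^2/(t-s))\ge0$, the Gaussian factor in $G$ is bounded. So is $e^{-m(d+h)}$, because $\ell\le\log2$ when $m\le0$. The kernel is thus at most
$$Ce^{-u/2}\,\frac{u+\min(1,|t-t_0|)}{(u+|t-t_0|)^{3/2}}.$$
As a function of $t$, this has norm at most $Cu^{-1/2}e^{-u/4}$. Altogether,
$$\|\mathcal Tp\|_t\le C_0\big(\|Z\|_t+\chi(t_0)+\|p\|_t^2\big),\qquad C_0\ge1.$$

Apply (F) on the ball of radius $1/(8C_0)$, with $\epsilon_0=1/(128C_0^2)$. The fixed point satisfies the stated bound. On $\Omega\cap\mathbb R$ we have $0\le q\le C_0Z$, so $q$ lies in the corresponding ball of continuous functions. By (F) it equals the fixed point there. □

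**Proposition 5** *There is an absolute constant $C$ such that $\theta_2\le2\ell+\log(2\ell)+C$.*

**Proof** Take $t_0=2\ell+\log(2\ell)+A$. Let $\epsilon$ denote quantities that tend to zero as $A\to\infty$, uniformly in $m$.

We have $|Z(t)|\le\ell|t|^{-3/2}e^{\ell-\operatorname{Re}t/2}$, so $\|Z\|_t\le Ce^{-A/2}$ throughout $\operatorname{Re}t>t_0$. By (7) and Proposition 4, $b$ is holomorphic on this half-plane, with $|b-\ell|\le\epsilon$. By (6), $e^{(t-t_0)/2}|b-\ell|\le\epsilon$ for real $t\ge t_0$. The Phragmén–Lindelöf theorem in the two quadrants now gives
$$|b(t)-\ell|\le\epsilon\,e^{-(\operatorname{Re}t-t_0)/2}.$$

For the constant boundary $\ell$, the solution of (4) at $x=\ell+y$ is
$$W_\infty(y)=\int_0^y2e^{-mu}\sinh u\,du.$$
Let $\operatorname{Re}t>t_0+2$. On the unit disc about $t$, $|b-\ell|+|b'|$ is at most $\delta=C\epsilon e^{-(\operatorname{Re}t-t_0)/2}$. Apply Proposition 1 to the curves $\ell+\lambda(b-\ell)/\delta$, for $|\lambda|<1$. The solutions are holomorphic in $\lambda$, and are uniformly bounded for complex $|y|\le1$. Schwarz's lemma gives $|W(t,\ell+y)-W_\infty(y)|\le C\delta$ for these $y$.

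It follows that
$$U(t,y)=e^{my+(t-t_0)/2}\big(W(t,\ell+y)-W_\infty(y)\big)$$
solves $U_t=\frac12U_{yy}$, and that $U(t,0)$ and $U_y(t,0)$ are bounded by $C\epsilon$ on $\operatorname{Re}t>t_0+2$.

Put $s=t-t_0-2$. After division by $1+s$, these two functions belong to the Hardy space $H^2$ of the half-plane. By the Paley–Wiener theorem, the quotients are Laplace transforms of functions $a_0,a_1$ with $L^2$ norm at most $C\epsilon$. Then
$$U=\int_0^\infty\Big\{a_0(p)(1-\partial_p)\big[e^{-ps}\cos(y\sqrt{2p})\big]+a_1(p)(1-\partial_p)\Big[e^{-ps}\frac{\sin(y\sqrt{2p})}{\sqrt{2p}}\Big]\Big\}dp,$$
because both sides solve the heat equation with the same Cauchy data at $y=0$.

For real $s\ge1$ and real $y$, Cauchy–Schwarz bounds $U,U_y,U_{yy}$ by $C\epsilon(1+s)(1+|y|)^3$. Consequently, for $t\ge t_0+3$ and $j\le2$,
$$\big|\partial_y^j\big(W(t,\ell+y)-W_\infty(y)\big)\big|\le C\epsilon\,e^{-my}(1+|y|)^3.$$
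Now $W_\infty''\ge2e^{-2}$ on $[-1,1]$, and $W_\infty'=2e^{-my}\sinh y$. For large $A$, therefore, $W_{xx}>0$ for $|y|\le1$ and $W_x>0$ for $y\ge1$. Since $|b(t)-\ell|<1$, we get $W>0$ for all $x>b(t)$. Hence $V\ge g$ for $t\ge t_0+3$. □

### 3.2 Continuation Near Expiry

To reach expiry, we need $V>g$ on a strip beyond the boundary whose width does not shrink to zero. In this subsection $m$ is fixed.

**Proposition 6** *For large $R$, $b$ continues holomorphically to the sector $\Sigma=\{\operatorname{Re}\Lambda(t)>R,\ |\arg t|<4\}$ on the Riemann surface of the logarithm. There*
$$\alpha(t):=b(t)/\sqrt t=\sqrt{\Lambda(t)}+O(|\Lambda(t)|^{-1/2}).\tag{9}$$

**Proof** Write $\Lambda=\Lambda(t)$. Put $q_0=\frac12\sqrt{\Lambda/t}$ and $z=-\Lambda^2/8$, so that $dz=q_0^2\,dt$. We seek
$$b=\sqrt{t\Lambda}+\psi(z)/q_0,\qquad\|\psi\|:=\sup|\psi|+\sup|\psi'|<\epsilon,$$
with $\psi$ holomorphic on the image of $\Sigma$. Then
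$$b'=q_0\big(1+\psi'+O(1/R)\big),\qquad b^2/t=\Lambda+4\psi+O(1/R).$$

In (3), integrate along the path $z(s)=z(t)-u$, $u>0$. On it, $\Lambda(s)=\sqrt{\Lambda^2+8u}$ has increasing real part, and its imaginary part decreases in modulus. So the path stays in $\Sigma$.

Put $\delta=\Lambda(s)-\Lambda=\log(t/s)$. Both $\delta$ and $d\delta/du$ have argument $O(1/R)$, and $|\delta|\asymp u/(|\Lambda|+\sqrt u)$. Integrating $b'$ gives
$$b(t)-b(s)=\sqrt{t\Lambda}\,(1-e^{-\delta/2})\big(1+O(\epsilon+1/R)\big),\qquad t-s=t(1-e^{-\delta}).$$
For small $\epsilon$ and large $R$, it follows that
$$\Big|\frac{b(t)-b(s)}{t-s}\Big|\le C|q_0(t)|,\qquad\operatorname{Re}\frac{(b(t)-b(s))^2}{t-s}\ge c\min(u,|\Lambda|),\qquad|q_0(s)^2(t-s)|\ge cu\,e^{c|\delta|}.$$
The integrand in (3), divided by $q_0(t)$ and taken with respect to $du$, is therefore bounded by
$$Cu^{-1/2}e^{-c\min(u,|\Lambda|)-c|\delta|}\le C'u^{-1/2}e^{-c'\sqrt u}.$$

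For fixed $u$, as $R\to\infty$, we have $q_0(t)^2(t-s)\to u$, $q_0(s)/q_0(t)\to1$ and
$$q_0(t)\big(b(t)-b(s)\big)=u+\psi(z)-\psi(z-u)+o(1),$$
uniformly in $z$ and $\psi$. Thus (3), divided by $q_0(t)$, reads $\mathcal N_R(\psi)=0$, where $\mathcal N_R$ is holomorphic and differs by $o(1)$, uniformly on the ball, from
$$\mathcal N(\psi)=1+\psi'-2e^{-2\psi}+\int_0^\infty G_0\big(u,u+\psi(z)-\psi(z-u)\big)\big(1+\psi'(z-u)\big)\,du.$$
Here $G_0(u,x)=x(2\pi u^3)^{-1/2}e^{-x^2/2u}$.

We have $\mathcal N(0)=0$. The derivative $\mathcal N'(0)\psi$ is $4\psi$ plus the convolution of $\psi'$ with a finite measure on $[0,\infty)$. With $\gamma=\sqrt{1+2\lambda}$, it multiplies $e^{\lambda z}$ by
$$\lambda+4+(\gamma-1)-\Big(1-\frac1\gamma\Big)+\frac\lambda\gamma=\frac{(1+\gamma)^3}{2\gamma}.$$
The function $j=1/(1+\gamma)=\int_0^\infty e^{-x-x\gamma}dx$ is the Laplace transform of a finite positive measure. The reciprocal of the multiplier is $2j^2(1-j)$, and $\lambda$ times this reciprocal is $(1-j)(1-2j)$. Both are transforms of finite measures. So $\mathcal N'(0)$ has an inverse from the supremum norm to $\|\cdot\|$, bounded independently of $R$.

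The map $\psi\mapsto\psi-\mathcal N'(0)^{-1}\mathcal N_R(\psi)$ sends the ball of radius $\epsilon$ into one of radius $C\epsilon^2+o(1)$. For small $\epsilon$ and large $R$, (F) gives a solution. It also gives uniqueness in the corresponding ball of $C^1$ functions on the real half-line.

The true boundary lies in that ball for large $R$. Indeed, (2) gives $\psi\to0$. Concavity and (2) give $q\sim q_0$, and hence $\psi'\to0$. So the solution continues $b$, and (9) follows from its form. □

**Proposition 7** *For each $T$ there is $d>0$ such that $W$ extends continuously to the strip $\{0\le t\le T,\ b(t)\le x\le b(t)+d\}$, and is positive there when $x>b(t)$.*

**Proof** Away from $t=0$, this follows from compactness and $W_{xx}(t,b(t))=2$. For small $t$ we use a contour formula.

Fix a small $r_0$ and let $0<t<r_0/2$. Let $\mathcal C_t$ be the positively oriented boundary of the disc $|s|<r_0$ slit along $[-r_0,t]$. Take $\sqrt{t-s}=i\sqrt{s-t}$, with the principal root on the right. We claim that
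$$W_x(t,x)=\int_{\mathcal C_t}\Gamma(t-s,x-b(s))\,ds\qquad(x>b(t)).\tag{10}$$

Call the integral $I$. It solves $I_t=\mathcal LI$. At $x=b(t)$, the integrand and its $x$-derivative are $(t-s)^{-1/2}$ times bounded holomorphic functions. Their integrals vanish by Cauchy's theorem. The two sides of $[0,t]$ contribute $-2\int_0^t\Gamma\,ds$ to $I$, so the jump relation gives $I\to0$ and $I_x\to2$ as $x\downarrow b(t)$. Now (U) proves (10).

For $s=-u<0$, equation (9) gives $|\operatorname{Re}b(s)|\le C\sqrt u$ and $|b(s)|^2\le u\log(1/u)+Cu$. The integrand there is at most $C(t+u)^{-1}e^{-x^2/(4(t+u))}$. The segment $[0,t]$ contributes $O(\sqrt t)$, and the circle contributes $O(1)$. Hence
$$|W_x(t,x)|\le C\log(1/x)\qquad(b(t)<x<1/2),\tag{11}$$
and $W_x$ extends continuously to $t=0$, $x>0$, where (10) still holds.

For small $x>0$, define $s_0$ by $b(s_0)=x$, and put $\alpha_0=\alpha(s_0)$. Deform $\mathcal C_0$ to the curve $x/\sqrt s=\alpha_0-i\xi$, $\xi\in\mathbb R$. In the variable $x/\sqrt s$, the connecting segments at height $\xi$ contribute nothing in the limit, because $\alpha(s)=O(\sqrt{\log|\xi|})$ on them. We obtain
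$$W_x(0,x)=\frac{2x}{\sqrt{2\pi}}\int_{\mathbb R}\frac{\exp\big[\frac12(\alpha_0-\alpha(s)-i\xi)^2-m(x-b(s))+s/2\big]}{(\alpha_0-i\xi)^2}\,d\xi.$$
By (9) and Cauchy's estimate in $\log s$, we have $|s\alpha'(s)|\le C/\alpha_0$ on this curve. Thus $|\alpha(s)-\alpha_0|\le C|\xi|/\alpha_0^2$. As $x\downarrow0$, $\alpha_0\to\infty$, and dominated convergence gives $W_x(0,x)\sim2x/\alpha_0^2>0$.

Choose $d'<1/2$ with $W_x(0,\cdot)>0$ on $(0,d']$. Then choose $t_1$ such that $W_x(t,d')>0$ and $\sqrt t\le b(t)<d'/2$ for $t\le t_1$. On the region $0<t\le t_1$, $b(t)<x<d'$, the solution
$$B(t,x)=\int_0^\infty\Gamma(t,x-y)\,y^{-1/2}dy$$
is at least $cx^{-1/2}$. By (11), for every $\epsilon>0$, the function $W_x+\epsilon B$ is positive near the corner $(0,0)$. It is nonnegative on the rest of the parabolic boundary.

The maximum principle gives $W_x\ge0$ on the region, and its strong form gives $W_x>0$. Integrating from $b(t)$, and using (11) at the corner, completes the proof. □

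### 3.3 The Sampler on N Dates

**Proof of Theorem 1(a)** Put $c_1=\frac12\min_{t\le T}W(t,b(t)+d)>0$, and define
$$\bar V=\begin{cases}v,&x\le b(t),\\ g+\rho\min(W,c_1),&b(t)\le x\le b(t)+d,\\ g+\rho c_1,&x\ge b(t)+d.\end{cases}$$
This function is bounded and continuous, and $\bar V\ge v$. Locally it is $V$, or the supersolution $g_0+\rho c_1$, or their minimum. By comparison,
$$P_s\bar V(t,\cdot)\le\bar V(t+s,\cdot).\tag{12}$$
By Proposition 7, there are $\delta,c_2>0$ such that $\bar V=V$ for $x\le b(t)+3\delta$, and $\bar V\ge g+c_2$ for $x\ge b(t)+\delta$.

We claim that for small $\Delta$, $s\le\Delta$ and $t+s\le T$,
$$P_s\bar V(t,\cdot)\ge g-Ce^{-c/\Delta}.\tag{13}$$
If $x\le b(t)+2\delta$, stop $X$ when it reaches $b(t)+3\delta$. Until then $\bar V$ solves the pricing equation, and this level is reached within time $s$ with probability at most $Ce^{-c/\Delta}$. The left side of (13) is therefore at least $\bar V(t+s,x)-Ce^{-c/\Delta}$. If $x>b(t)+2\delta$, it is at least $P_sg(x)+c_2/2$, which exceeds $g(x)$ for small $\Delta$. This proves (13).

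Let $\Delta=H/N$ and $\phi_n=\bar V(T-n\Delta,\cdot)+\epsilon$, with $\epsilon=2Ce^{-c/\Delta}$. By (12) and (13), $P_\Delta\phi_{n+1}\le\phi_n$, and $P_s\phi_{n+1}\ge g$ for $s\le\Delta$. Following Bolia, Glasserman and Juneja (2004), bias each transition by the next function:
$$D=\prod_{n=0}^{N-1}\frac{e^{-\rho\Delta}\phi_{n+1}(X_{(n+1)\Delta})}{P_\Delta\phi_{n+1}(X_{n\Delta})}.$$
For $n\Delta\le u\le(n+1)\Delta$,
$$D_u=\frac{e^{-\rho u}P_{(n+1)\Delta-u}\phi_{n+1}(X_u)}{P_\Delta\phi_1(x_0)}\prod_{j=1}^n\frac{\phi_j(X_{j\Delta})}{P_\Delta\phi_{j+1}(X_{j\Delta})}\ge\frac{Y_u}{J+\epsilon}.$$
At $u=H$ we have used $\phi_N\ge v(\theta,\cdot)$. So the dual estimator is at most $J+\epsilon$. The estimator $Y_\tau/D_\tau$ lies in $[0,J+\epsilon]$ and has mean $J$, so its variance is at most $J\epsilon$. □

The same inequalities bound the gap studied by Christensen (2014). Construct $\bar V$ for the horizon $1$, and take $\Delta=T$ small. The European payoff $\bar V(0,\cdot)+\epsilon$ then dominates the put of maturity $T$. On the continuation region, its price exceeds the put's by $O(e^{-c/T})$.

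## 4 LOWER BOUNDS

### 4.1 The Variance

**Proof of Theorem 1(b)** Since $\theta<\theta_1$, there are a point $x_*$ and a compact interval of positive length in $(\theta,\min(\theta_1,T))$ on which $V(t,x_*)\le-c$. The corresponding interval of simulation times contains some $[u_0,u_0+2\Delta]$ with no sampling date in its interior, where $\Delta\asymp1/N$.

Put $u_1=u_0+\Delta$. By the Markov property, there is a function $\phi\ge0$, depending on $\mathcal F_{u_0}$, such that
$$JD_{u_0}=e^{-\rho u_0}P_{2\Delta}\phi(X_{u_0}),\qquad JD_{u_1}=e^{-\rho u_1}P_\Delta\phi(X_{u_1}).$$
Set $F=P_\Delta\phi-V(T-u_1,\cdot)$, so that $F(x_*)\ge c$.

If the variance is $\epsilon^2$, then $E|Y_\tau-JD_\tau|\le\epsilon$. The discounted price stopped at $\tau$ is a martingale, so
$$E\big[|F(X_{u_1})|;\ \tau>u_1\big]\le C\epsilon.$$
Let $I=[-2,-1]$. The event $\{\tau>u_0,\ X_{u_0}\in I\}$ has probability bounded below. On it, the conditional density of $X_{u_1}$, restricted to paths that stay below $0$, is at least $e^{-CN}$ on $I$. Also $ED_{u_0}=1$. By Markov's inequality, some outcome in this event satisfies
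$$\|F\|_{L^1(I)}\le\epsilon\,e^{CN},\qquad P_{2\Delta}\phi(X_{u_0})\le C.$$

Fix a complex disc containing $I$ and $x_*$ in its interior. For $y$ in this disc and real $y'$,
$$|\Gamma(\Delta,y-y')|\le e^{CN}\,\Gamma(2\Delta,X_{u_0}-y').$$
So $F$ is holomorphic on the disc, with $|F|\le e^{CN}$. Apply the two-constants theorem to $\int_{-1}^yF$, and then Cauchy's estimate. For a fixed $\gamma\in(0,1)$, this gives $c\le F(x_*)\le\epsilon^\gamma e^{CN}$, which proves the claim. □

### 4.2 The Critical Time

It remains to show that $\liminf\theta_1/\ell\ge2$ as $m\uparrow1$. Together with Proposition 5, this proves Theorem 2. We show that earlier positivity would force a limit of $W$ to be a polynomial in an exponential of time, and then rule out such a polynomial.

**Proof of Theorem 2** Suppose the bound fails. By Proposition 3, there are $a\in(1,2)$ and a sequence $m\uparrow1$, so $\ell\to\infty$, along which $V(a\ell,\cdot)\ge0$. Put $t_0=a\ell$. Then $W$ is holomorphic on $\{\operatorname{Re}t>t_0\}\times\mathbb C$.

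*Step 1: a crude bound.* Let $t/\ell$ lie in a fixed compact subset of $\{\operatorname{Re}z>a\}$, and let $|y|\le\ell$. Comparing Gaussian exponents gives, for a large fixed $M$ and all real $y'$,
$$|\Gamma(t-t_0,\ell+y-y')|\le e^{C\ell}\,\Gamma(M\ell,-y').$$
Integrate against $V(t_0,y')\ge0$. Since $V(t_0+M\ell,0)=v(t_0+M\ell,0)\le1$ and $1/\rho\le e^{2\ell}$, we obtain
$$|W(t,\ell+y)|\le e^{C\ell}.\tag{14}$$

*Step 2: a point where $Z$ stops being small.* We have
$$|Z(\ell z)|=c\,\ell^{-1/2}|z|^{-3/2}e^{-\ell\Psi(z)},\qquad\Psi(z)=\tfrac12\operatorname{Re}(z-2+1/z).$$
On the upward vertical ray from $a$, $\Psi$ decreases from $(a-1)^2/(2a)>0$ to $(a-2)/2<0$, and crosses zero transversally. This is where $a<2$ is used.

Tilt the ray slightly, to a unit direction $\nu$ with $\operatorname{Re}\nu>0$. Then $\Psi$ still has a first zero $z_1$ on it, and this zero is transversal. With $\omega=\frac12(z_1^{-2}-1)$, transversality means $\operatorname{Re}(\omega\nu)>0$.

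Let $\mathcal U$ be a small disc about $z_1$, and let $t\in\ell\mathcal U$. On a final portion of $[t_0,t]$, $\log|Z|$ increases at a rate bounded below. On the rest, $Z$ is exponentially small in $\ell$. Hence $\|Z\|_t\le C|Z(t)|+o(1)$. By (7) and Proposition 4, wherever $|Z|$ is small enough in $\ell\mathcal U$,
$$|b(t)-\ell|+|b'(t)|\le C|Z(t)|+o(1).\tag{15}$$

The identities $W=W_x=0$ on $x=b(t)$ persist on $\Omega$ by analytic continuation. Also $Z'/Z$ is bounded on $\ell\mathcal U$. Fix a small $\epsilon>0$ and halve $\mathcal U$. Proposition 1, applied on unit discs, gives
$$|W(t,\ell+y)|\le Ce^{C|y|^2}\qquad(t\in\ell\mathcal U,\ |Z(t)|\le\epsilon).\tag{16}$$

Choose $t_1=\ell(z_1+o(1))$ with $|Z(t_1)|=\epsilon$. Along a subsequence, $Z(t_1+s)\to\zeta_0e^{\omega s}$ locally uniformly, where $|\zeta_0|=\epsilon$.

*Step 3: an entire limit.* The function $\xi=\log(Z(t)/Z(t_1))$ is a conformal coordinate near $t_1$. Since $\omega\ne0$, it covers a disc $|\xi|\le\delta\ell$ for a fixed $\delta>0$. Estimate (16) holds on the left half of this disc, and (14) holds on all of it.

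In the right half-disc, the harmonic measure of the semicircle seen from $\xi$ is $O(|\xi|/\ell)$. The two-constants theorem therefore gives
$$|W(t,\ell+y)|\le Ce^{C|y|^2+C|\xi|}\qquad(|y|\le\ell).$$
By Montel's theorem, a subsequence of $W(t_1+s,\ell+y)$ converges to an entire function $W^*$ satisfying
$$W^*_s=\tfrac12W^*_{yy}+W^*_y-1,\qquad|W^*(s,y)|\le Ce^{C|y|^2+C|s|}.\tag{17}$$
By (15), we may also assume that $b(t_1+s)-\ell\to\eta(s)$ on the half-plane $\mathbb H=\{\operatorname{Re}(\omega s)<0\}$. There $|\eta|+|\eta'|\le C\epsilon|e^{\omega s}|$, and $W^*=W^*_y=0$ on $y=\eta(s)$.

*Step 4: periodicity.* Pass to the limit in $b'=\mathcal Tb'$. The integral over $[0,t_0]$ is $O(\chi(t_0))$, which tends to zero. By (8), dominated convergence applies to the rest. With $G$ evaluated at $m=1$, we get
$$\eta'(s)=\zeta_0e^{\omega s-(1+1/z_1)\eta(s)}-\nu\int_0^\infty G\big(u\nu,\eta(s)-\eta(s-u\nu)\big)\,\eta'(s-u\nu)\,du,\tag{18}$$
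where $\eta(s)=\nu\int_0^\infty\eta'(s-u\nu)\,du$.

Regard (18) as an equation for $p=\eta'$, with norm $\|p\|=\sup_{\mathbb H}|e^{-\omega s}p(s)|$. On the unit ball, its right side has norm at most $C(\epsilon+\|p\|^2)$, with $C$ independent of $\epsilon$. For small $\epsilon$, (F) shows that $\eta'$ is the only solution in a fixed ball.

Both the equation and the norm are invariant under $s\mapsto s+2\pi i/\omega$. So $\eta$ has this period. It is thus a holomorphic function of $\zeta=e^{\omega s}$ on the unit disc, and it vanishes at $\zeta=0$. It is not constant, since $\zeta_0\ne0$.

By the uniqueness in Proposition 1, $W^*$ has the same period. The growth bound in (17) makes it a Laurent polynomial in $\zeta$, and (16) excludes negative powers. Hence, for some finite $L$,
$$W^*=\sum_{n=0}^Lw_n(y)\,\zeta^n.$$
From (17) and the boundary conditions at $\zeta=0$,
$$w_0(y)=y-\tfrac12+\tfrac12e^{-2y},\qquad\tfrac12w_n''+w_n'=n\omega w_n\quad(n\ge1).$$

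*Step 5: no such polynomial exists.* Let $\lambda_1,\dots,\lambda_k$ be a $\mathbb Z$-basis of the group generated by the exponents occurring in the $w_n$. All the $w_n$ lie in the ring
$$\mathcal R=\mathbb C[y,e^{\pm\lambda_1y},\dots,e^{\pm\lambda_ky}].$$
The functions $y,e^{\lambda_1y},\dots,e^{\lambda_ky}$ are algebraically independent. So $\mathcal R$ and $\mathcal R[\zeta]$ are unique factorization domains.

Write $W^*=AB$, where $A$ is an irreducible factor that vanishes identically on the curve $y=\eta(\zeta)$. Since $\eta$ is not constant, no nonzero element of $\mathcal R$ vanishes identically on this curve. So $A$ has positive degree in $\zeta$. The resultant of $A$ and $A_\zeta$ is a nonzero element of $\mathcal R$, so $A_\zeta$ does not vanish identically on the curve.

On the curve, $W^*=W^*_y=0$, and the chain rule gives $0=W^*_\zeta=A_\zeta B$. Hence $B$ vanishes on the curve too. Setting $\zeta=0$ expresses $w_0$ as a product of two elements of $\mathcal R$ that both vanish at $y=0$.

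But $w_0$ is monic of degree one in the indeterminate $y$. One of the two factors must therefore be a unit of $\mathcal R$, and units have no zeros. This contradiction completes the proof. □

## 5 CONCLUDING REMARKS

For the Black–Scholes put, a sampler on finitely many dates can capture continuous exercise with exponentially small error. Whether the error can vanish is decided by the sign of the continued price $V$. The obstruction is thus the nonnegativity of the likelihood ratio, and no choice of basis functions removes it.

A representation up to expiry, in the sense of Christensen, Kallsen and Lenga (2022), forces $\theta_1=0$. By Theorem 2, it fails when $r/\sigma^2$ is small. We have not determined whether $\theta_1$ or $\theta_2$ is zero for other parameter values, or whether the two are equal. Our constants are not explicit, and we have not addressed how to learn the continued price by regression.

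## REFERENCES

BOLIA, N., P. GLASSERMAN, AND S. JUNEJA. 2004. Function-Approximation-Based Importance Sampling for Pricing American Options. *Proceedings of the 2004 Winter Simulation Conference*.

CHEN, X., AND J. CHADAM. 2007. A Mathematical Analysis of the Optimal Exercise Boundary for American Put Options. *SIAM Journal on Mathematical Analysis* **38**, 1613-1641.

CHEN, X., J. CHADAM, L. JIANG, AND W. ZHENG. 2008. Convexity of the Exercise Boundary of the American Put Option on a Zero Dividend Asset. *Mathematical Finance* **18**, 185-197.

CHRISTENSEN, S. 2014. A Method for Pricing American Options Using Semi-Infinite Linear Programming. *Mathematical Finance* **24**, 156-172.

CHRISTENSEN, S., J. KALLSEN, AND M. LENGA. 2022. Are American Options European After All? *Annals of Applied Probability* **32**. arXiv:2002.05571.

FRIEDMAN, A. 1976. Analyticity of the Free Boundary for the Stefan Problem. *Archive for Rational Mechanics and Analysis* **61**, 97-125.

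HILL, C. D. 1967. Parabolic Equations in One Space Variable and the Non-Characteristic Cauchy Problem. *Communications on Pure and Applied Mathematics* **20**, 619-633.

JAMSHIDIAN, F. 2003. Minimax Optimality of Bermudan and American Claims and their Monte-Carlo Upper Bound Approximation. Preprint.

JOURDAIN, B., AND C. MARTINI. 2001. American Prices Embedded in European Prices. *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire* **18**, 1-17.

JOURDAIN, B., AND C. MARTINI. 2002. Approximation of American Put Prices by European Prices via an Embedding Method. *Annals of Applied Probability* **12**, 196-223.

PESKIR, G., AND A. SHIRYAEV. 2006. *Optimal Stopping and Free-Boundary Problems.* Birkhäuser, Basel.

WIDDER, D. V. 1941. *The Laplace Transform.* Princeton University Press, Princeton, New Jersey.
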